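# The Exact Cost of Limiting Prior Information Exposure: Hiding an Unknown Stable Linear Gaussian Model Over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prior-aware privacy analyses of state estimators treat the plant model as already exposed. The released estimates, however, are themselves data from which an eavesdropper can learn the model. We determine what it costs to limit this exposure. The plant is drawn from a compact, identifiable family of stable linear Gaussian systems with nondegenerate measurement noise. The secret is the model, or a continuous function of it satisfying a regularity condition, and the eavesdropper records the entire infinite sequence of estimates. For every $\varepsilon>0$ and $\delta\in[0,1)$, we characterize the infimum of the long-run mean-square error under $(\varepsilon,\delta)$ pointwise maximal leakage (PML) privacy, over all causal randomized estimators. It is the value of a one-shot problem in which a mean and a spectral density are selected privately. The value is the same whether or not the estimator is told the model, even when the family is a continuum. To approach it, the estimator filters its measurements, adds colored noise that completes the selected spectrum, and dithers that spectrum to conceal its own identification error. For finite families, the value is computed by semidefinite programs and one linear program. Two examples are solved in closed form.

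**Keywords**—Privacy, Estimator Design, Pointwise Maximal Leakage, Parameter Privacy, Kalman Filter

## I. Introduction

An estimator that reports to a remote fusion center usually does so for as long as the plant runs. Anyone who stores its messages learns the mean and spectrum of the released signal. These statistics typically disclose loads, time constants, and noise intensities of the plant, and adding white noise only slows the disclosure down.

Liu, Kawano, and Cao [1] design estimators that protect a state variable under pointwise maximal leakage (PML) [2]. Their adversary knows the model and its steady-state distribution, which, as they note, can be learned from past data. This paper concerns that earlier step. If the adversary does not yet know the model, how accurately can estimates be released, forever, without exposing it?

A natural plan is to make the releases imitate a surrogate model. The difficulty is that the estimator does not know the true model either. After $T$ samples, its parameter error is typically of order $T^{-1/2}$, which is also the resolution of an eavesdropper who holds $T$ releases. The flaws of the imitation therefore need not fade from view, and their shape depends on the secret. Moreover, PML takes a supremum over all values of the secret, so closeness in total variation is not enough. We show that both obstacles can be overcome at no cost in the infimal long-run error.

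#### Literature Review

PML was introduced in [2] and adapted to linear Gaussian systems in [1], [3]. Those two works protect a state variable under a known model, using additive Gaussian noise.

Parameter privacy has been studied for independent samples [4], through Fisher information [5], through hypothesis-testing exponents [6], and for summary statistics of a static dataset [7]. In [8], output noise gives $(0,\delta)$-differential privacy to the input distribution of a linear system over a finite horizon, and the protection of system parameters is left for future work.

The closest work is that of Nekouei, Sandberg, Skoglund, and Johansson [9]. They observe that noise addition fails on long records. They propose to draw a pseudo parameter and then transform the measurements causally so that they follow its law. We take this two-stage architecture from them. Their filter is given the true parameter, which ranges over a finite set, and they optimize the randomizer within the architecture under a mutual-information constraint.

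Several of our tools have precedents. Splitting a prior into posteriors goes back to Aumann and Maschler [10]; see also [11]. Causal filtering with a prescribed output law is studied in [12], and causal and adapted barycenters in [13], [14]. Our semidefinite program uses the covariance parametrization of [15], [16]. The dither is the Laplace mechanism [17], applied to a spectrum. Mixing in a data-independent output is a known way to make an approximate privacy guarantee pure [18].

To our knowledge, two questions have remained open. What is the best accuracy over all causal estimators? Can it be approached by an estimator that must identify the very model it is hiding?

#### Contributions

We answer both questions for compact, identifiable families of stable linear Gaussian systems with nondegenerate measurement noise.

1. We prove a lower bound for every causal estimator. In the long run it performs no better than a stationary Gaussian release whose mean and spectrum can be computed from its own record (Theorem 3.2).

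2. We construct an estimator that is not told the model. Up to a factor arbitrarily close to one in the probability of every event, its infinite record depends on the model only through one random label. Its error is arbitrarily close to that of the corresponding model-aware Gaussian release (Theorem 4.1).

3. We obtain the exact tradeoff under $(\varepsilon,\delta)$-PML privacy for all $\varepsilon>0$ and $\delta\in[0,1)$, for secrets satisfying Assumption 2.5. Knowledge of the model does not improve it (Theorem 4.2). An analogous statement holds for pure differential privacy (Corollary 4.3).

4. We show how to evaluate the tradeoff for finite families. For the constant-load version of the circuit in [1], with a uniform load and integer $e^\varepsilon$, we give it in closed form.

#### Organization

Section II states the problem. Section III gives the lower bound. Section IV gives the construction and the exact tradeoff. Section V works out two examples, and Section VI concludes. Proofs are in the appendices.

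#### Notation

For a summable matrix sequence $(S_j)_{j\in\mathbb Z}$, write $S(\omega)=\sum_jS_je^{-\mathrm ij\omega}$. Matrix inequalities between such functions are required at every $\omega$. A sequence is *causal* if it vanishes for $j<0$, and *FIR* if it has finite support. The superscripts $*$ and $\dagger$ denote the conjugate transpose and the pseudoinverse. The projection onto the centered Euclidean ball of radius $R$ is $\operatorname{sat}_R$. Inequalities between measures hold on every Borel set, and $|P-Q|$ is the variation measure of $P-Q$.

## II. Motivation and Problem Formulation

### A. Motivating Example

Consider the source–load circuit of [1, Sec. II-A], with stabilizing controller gains and a constant private consumption $d$. The fusion center needs the line current. Its steady-state mean is an affine function of $d$ with slope $\alpha=R_L/(R+R_L)$, where $R$ and $R_L$ are the line and load resistances.

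Suppose that a fixed stable linear estimator is used, with i.i.d. Gaussian release noise. The time average of its releases converges almost surely to an affine function of $d$. If that function is not constant, the eavesdropper learns $d$ exactly, however large the noise. If it is constant, the error exceeds that of the Kalman filter with known $d$ by at least $\alpha^2\operatorname{Var}(d)$. Such estimators offer nothing between these two outcomes. Section V finds the true tradeoff.

### B. Problem Formulation

A model is a tuple $\theta=(A,b,B,C,D,H)$ of matrices and vectors of fixed sizes. It is drawn once from a Borel prior $\pi$ on a set $\Theta$. Given $\theta$, the plant runs in steady state:

$$
x_{k+1}=Ax_k+b+Bw_k,\qquad y_k=Cx_k+Dv_k,\qquad z_k=Hx_k,\qquad k\in\mathbb Z. \tag{1}
$$

Here $w$ and $v$ are independent standard Gaussian white noises, $y_k\in\mathbb R^m$ is measured, and $z_k\in\mathbb R^s$ is to be estimated. The secret is $\zeta=f(\theta)\in\mathbb R^r$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation given $\theta$.

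**Definition 2.1.** A *blind estimator* releases, at each time $k\ge1$, a Borel function $\hat z_k\in\mathbb R^s$ of $y_1,\dots,y_k$ and of a private random seed independent of the plant. An *informed estimator* may also use $\theta$ and $(y_j)_{j\le0}$. The *record* is $\hat z=(\hat z_k)_{k\ge1}$. ◁

Both kinds of estimator may be designed using $\Theta$, $\pi$, and $f$. The eavesdropper knows the design and observes the record. Accuracy is measured by

$$
J_T(\theta)=\frac1T\sum_{k=1}^T\mathbb E_\theta\|z_k-\hat z_k\|^2,\qquad J=\limsup_{T\to\infty}\int J_T(\theta)\,\pi(d\theta). \tag{2}
$$

**Problem 2.2.** Find the infimum of $J$ over all blind estimators whose record meets a given PML requirement on $\zeta$. ◁

### C. Standing Assumptions

**Assumption 2.3.** The set $\Theta$ is compact. For every $\theta\in\Theta$, $A$ is Schur stable and $DD^\top\succ0$. ◁

**Assumption 2.4.** Distinct elements of $\Theta$ give distinct laws of the process $y$. ◁

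**Assumption 2.5.** The map $f$ is continuous. For every continuous $\phi:\Theta\to\mathbb R$, the conditional expectation $\mathbb E[\phi(\theta)\mid\zeta]$ has a version that is continuous on $f(\Theta)$. ◁

Assumption 2.5 holds for every prior when the secret is the whole model or when $\Theta$ is finite. It also holds when $\Theta$ is continuously parametrized by a compact product set whose coordinates, $\zeta$ and a nuisance parameter, are independent.

### D. Pointwise Maximal Leakage Privacy

**Definition 2.6.** The PML of a record $u$ is

$$
\ell(\zeta\to u)=\log\operatorname*{ess\,sup}\frac{d\mathbb P_{\zeta\mid\hat z=u}}{d\mathbb P_\zeta}, \tag{3}
$$

with value $+\infty$ if the derivative does not exist. An estimator is *$(\varepsilon,\delta)$-PML private* if $\mathbb P(\ell(\zeta\to\hat z)\le\varepsilon)\ge1-\delta$. ◁

This is the criterion of [1], applied to the whole record and with $\delta=0$ allowed. Call a law $\mu$ on $\Theta$ *admissible* if

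$$
\mu(f^{-1}F)\le e^\varepsilon\pi(f^{-1}F)\quad\text{for all Borel }F.
$$

Then $\ell(\zeta\to u)\le\varepsilon$ exactly when the posterior of $\theta$ given $u$ is admissible. Mixtures of admissible laws are admissible.

## III. Privacy Limitations of Causal Estimators

### A. Review of the Kalman Filter

Fix $\theta$. Let $\bar z_\theta=\mathbb E_\theta z_k$ and $\sigma_\theta=\operatorname{tr}\operatorname{Cov}_\theta(z_k)$. Let $\hat x_k$ be the steady-state Kalman estimate of $x_k-\mathbb E_\theta x_k$, and let $\Pi$ be its covariance. Then

$$
\hat x_k=A\hat x_{k-1}+G\nu_k,\qquad H\hat x_k=\sum_{j\ge0}K_j\nu_{k-j},\qquad K_j=HA^jG. \tag{4}
$$

The normalized innovation $\nu_k\sim\mathcal N(0,I_m)$ is independent of $(y_j)_{j<k}$. It is obtained from the centered measurements by a causal, exponentially stable filter. The residual $z_k-\bar z_\theta-H\hat x_k$ is independent of $(y_j)_{j\le k}$ and has mean square $J^{\rm KF}_\theta=\sigma_\theta-\operatorname{tr}(H\Pi H^\top)$ [19].

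The stabilizing Riccati solution depends continuously on the data [20]. Hence, under Assumption 2.3, $G$ can be taken continuous in $\theta$. By compactness, there is $\rho<1$ such that $\|A^j\|$ and $\|K_j\|$ are $O(\rho^j)$ uniformly on $\Theta$.

### B. Privacy Limitations

A long record reveals its own mean and spectrum. We first define the error of producing prescribed ones.

**Definition 3.1.** A *template* is a pair $\tau=(a,S)$, where $a\in\mathbb R^s$ and $S$ is a real FIR sequence of $s\times s$ matrices with $S_{-j}=S_j^\top$ and $S(\omega)\succeq0$. Its *cost* under $\theta$ is

$$
e_\theta(\tau)=\sigma_\theta+\|\bar z_\theta-a\|^2+\operatorname{tr}S_0-2\sup_\Gamma\sum_{j\ge0}\operatorname{tr}(K_j\Gamma_j^\top), \tag{5}
$$

where $\Gamma$ ranges over real causal FIR sequences of $s\times m$ matrices with $\Gamma\Gamma^*\preceq S$. ◁

To interpret (5), let an informed estimator release $a+\sum_j\Gamma_j\nu_{k-j}+\xi_k$, where $\xi$ is independent Gaussian noise with spectral density $S-\Gamma\Gamma^*$. Whatever the model, this release is Gaussian with mean $a$ and spectral density $S$. The infimum of its error over $\Gamma$ is $e_\theta(\tau)$, so $e_\theta(\tau)\ge0$.

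The feasible set in (5) does not depend on $\theta$, and its elements satisfy $\sum_j\|\Gamma_j\|_F^2\le\operatorname{tr}S_0$. Therefore $e_\theta(\tau)$ is continuous in $\theta$.

**Theorem 3.2.** Suppose that Assumption 2.3 holds, and let $\eta>0$. There are a finite set $\mathcal T$ of templates, Borel maps $\hat\tau_T:(\mathbb R^s)^T\to\mathcal T$, and an integer $T_0$ such that every informed estimator satisfies

$$
J_T(\theta)\ge\mathbb E_\theta\,e_\theta\big(\hat\tau_T(\hat z_1,\dots,\hat z_T)\big)-\eta\qquad\text{for all }\theta\in\Theta,\ T\ge T_0. \tag{6}
$$

*Proof:* See Appendix A. ∎

The eavesdropper can evaluate $\hat\tau_T$. Thus every estimator, however nonlinear or time-varying, effectively announces a template and pays its cost.

## IV. Design of Privacy-Preserving Estimators

### A. Spectral Completion With Dither

Fix templates $\tau_i=(a_i,S^i)$, $i=1,\dots,M$. A *label kernel* is a collection of functions $\kappa_i:\Theta\to[0,1]$ with $\sum_i\kappa_i=1$. We want a blind estimator that behaves as if it drew $i$ with probability $\kappa_i(\theta)$ and then produced $\tau_i$ at cost $e_\theta(\tau_i)$.

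The design uses a margin $\gamma>0$, a radius $R\ge1$, and a large power of two $N_0$. Put $\tilde S^i(\omega)=S^i(\omega)+3\gamma I$. Appendix B specifies the model estimate, the list of filters, and the decoy law used below.

**Step 1 (label).** Release zero before time $N_0-1$. At that time, compute an estimate $\tilde\theta\in\Theta$ and draw $i$ with probability $\kappa_i(\tilde\theta)$. Announce $i$ by releasing the $i$th of $M$ fixed distinct points. Using $(i,\tilde\theta)$, select a causal FIR filter $L$ from a finite list, and put $u_k=\sum_jL_jy_{k-j}$.

**Step 2 (epochs).** For $N=N_0,2N_0,4N_0,\dots$, let $g=\lceil N^{1/100}\rceil$. Divide the times $N,\dots,2N-1$ into a gap of length $g$, a training window of length $\lceil N^{1/2}\rceil$, a second gap of length $g$, and a release window. Release zero outside the release window.

- *Training.* On the training window, compute the empirical mean $\hat u$ and the empirical autocovariances $\hat\Phi_j$, $|j|<g$, of $u$.
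- *Test.* Declare the epoch *blank* if $\hat\Phi\preceq\tilde S^i-\gamma I$ fails, or if $\|y_k\|>N$ for some $1\le k<N$. In a blank epoch, replace $u$, $\hat u$, and $\hat\Phi$ by zero.
- *Dither.* Draw $\psi=(\psi^a,\Psi_0,\dots,\Psi_{g-1})$, where $\psi^a\in\mathbb R^s$, $\Psi_j\in\mathbb R^{s\times s}$, and $\Psi_0$ is symmetric. The free entries are independent Laplace variables of scale $N^{-1/16}$. Set $\Psi_{-j}=\Psi_j^\top$. If $\|\psi\|_\infty>N^{-1/32}$, release zero throughout the epoch.
- *Release.* Otherwise release $\operatorname{sat}_R(u_k+\xi_k)$ in the release window, where $\xi$ is fresh stationary Gaussian noise with

$$
\text{mean }\ a_i-\hat u+\psi^a,\qquad\text{spectral density }\ \tilde S^i-\hat\Phi+\Psi. \tag{7}
$$

**Step 3 (decoy).** With a small probability, decided by an independent coin right after Step 1, skip Step 2. Release instead a sequence drawn from a fixed law that depends only on $i$.

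The spectral density in (7) is positive for large $N_0$, because $\sup_\omega\|\Psi(\omega)\|=O(N^{1/100-1/32})$. The purpose of (7) is that the identification error enters the law of the release essentially as a translation of $\psi$. The dither is much larger than this translation, yet small enough to leave the long-run error unchanged.

**Theorem 4.1.** Suppose that Assumptions 2.3 and 2.4 hold. Let $\tau_1,\dots,\tau_M$ be templates, let $\kappa$ be a continuous and strictly positive label kernel, and let $\eta>0$. There are a blind estimator and mutually singular probability laws $Q^1,\dots,Q^M$ on records such that, for every $\theta\in\Theta$ and every Borel set $E$,

$$
e^{-\eta}\sum_i\kappa_i(\theta)Q^i(E)\le\mathbb P_\theta(\hat z\in E)\le e^{\eta}\sum_i\kappa_i(\theta)Q^i(E), \tag{8}
$$

and

$$
\limsup_{T\to\infty}\ \sup_{\theta\in\Theta}\Big[J_T(\theta)-\sum_i\kappa_i(\theta)e_\theta(\tau_i)\Big]\le\eta. \tag{9}
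$$

*Proof:* See Appendix B. ∎

With $M=1$, the laws of the infinite record under any two models are within a factor $e^{2\eta}$ of each other, although the laws of the measurements are mutually singular.

### B. The Exact Privacy–Utility Tradeoff

For a law $\mu$ on $\Theta$, the cost of serving all its models with one template is

$$
V(\mu)=\inf_\tau\int e_\theta(\tau)\,\mu(d\theta). \tag{10}
$$

A *splitting* is a finite decomposition $\pi=\sum_ip_i\mu_i$ into probability laws, with weights $p_i>0$. Define

$$
J^\star(\varepsilon,\delta)=\inf\Big\{\sum_ip_iV(\mu_i):\ \pi=\sum_ip_i\mu_i,\ \sum_{i:\ \mu_i\text{ admissible}}p_i\ge1-\delta\Big\}. \tag{11}
$$

The following theorem is the main result and solves Problem 2.2.

**Theorem 4.2.** Suppose that Assumptions 2.3–2.5 hold, and let $\varepsilon>0$ and $\delta\in[0,1)$. The infimum of $J$ over $(\varepsilon,\delta)$-PML private blind estimators equals $J^\star(\varepsilon,\delta)$. So does the infimum over $(\varepsilon,\delta)$-PML private informed estimators.

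*Proof:* See Appendix C. ∎

Theorems 3.2 and 4.1 involve no prior, so they also apply to differential privacy. Call an estimator *$\varepsilon$-differentially private* if $\mathbb P_\theta(\hat z\in E)\le e^\varepsilon\mathbb P_{\theta'}(\hat z\in E)$ for all Borel $E$ and all $\theta,\theta'\in\Theta$.

**Corollary 4.3.** Suppose that Assumptions 2.3 and 2.4 hold, and let $\varepsilon>0$. For blind and for informed estimators alike, the infimum of $\limsup_T\sup_\theta J_T(\theta)$ under $\varepsilon$-differential privacy is

$$
\inf\ \sup_\theta\sum_i\kappa_i(\theta)e_\theta(\tau_i).
$$

The last infimum is over finite lists of templates and label kernels with $\kappa_i(\theta)\le e^\varepsilon\kappa_i(\theta')$ for all $i,\theta,\theta'$.

*Proof:* See Appendix C. ∎

### C. Evaluation by Convex Optimization

For finitely supported $\mu$, the infimum in (10) reduces to a finite-dimensional problem.

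**Proposition 4.4.** Suppose that Assumption 2.3 holds and that $\mu$ gives weights $c_1,\dots,c_M$ to models $\theta_1,\dots,\theta_M$. Index the quantities of model $\theta_i$ by $i$, and put

$$
\mathbf A=\operatorname{diag}(A_1,\dots,A_M),\qquad\mathbf H=[c_1H_1\ \cdots\ c_MH_M],\qquad\bar z=\sum_ic_i\bar z_i.
$$

Then

$$
V(\mu)=\sum_ic_i\big(\sigma_i+\|\bar z_i-\bar z\|^2\big)-\max\big\{\operatorname{tr}(\mathbf HX\mathbf H^\top):\ X\succeq\mathbf AX\mathbf A^\top,\ X_{ii}\preceq\Pi_i\ \ \forall i\big\}, \tag{12}
$$

where $X$ is symmetric with diagonal blocks $X_{ii}$.

*Proof:* See Appendix D. ∎

For a single model, $X=\Pi$ is optimal and $V=J_\theta^{\rm KF}$.

If $\Theta$ is finite, the admissible laws form a polytope. The function $V$ is concave, being an infimum of affine functions. In (11), we may therefore split each admissible law into vertices $\mu$ of the polytope, and each other law into point masses. This gives the linear program

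$$
J^\star=\min_{p,q\ge0}\Big\{\sum_{\mu}p_\mu V(\mu)+\sum_\theta q_\theta J^{\rm KF}_\theta:\ \sum_\mu p_\mu\mu+q=\pi,\ \sum_\theta q_\theta\le\delta\Big\}. \tag{13}
$$

The number of vertices can be exponential in $|\Theta|$.

## V. Examples

### A. Two First-Order Plants

Consider two equally likely models satisfying Assumptions 2.3 and 2.4, with scalar $x_k,y_k,z_k$ and $b=0$. Let $\zeta=\theta$ and $h_i=|H_iG_i|$.

In (12), put $W=X-\mathbf AX\mathbf A^\top$. The constraints become $W\succeq0$ and $W_{ii}\le G_i^2$, and $X_{ij}=W_{ij}/(1-A_iA_j)$. A rank-one $W$ with suitable signs maximizes every term of the objective simultaneously. Hence

$$
V(\mu)=c_1J_1^{\rm KF}+c_2J_2^{\rm KF}+c_1c_2\Lambda,\qquad\Lambda=\sum_{j\ge0}\big(h_1A_1^j-h_2A_2^j\big)^2.
$$

For $0<\varepsilon\le\log2$, the two vertices have $\max(c_1,c_2)=e^\varepsilon/2$. Then (13) gives

$$
J^\star(\varepsilon,\delta)=\frac{J_1^{\rm KF}+J_2^{\rm KF}}2+(1-\delta)\,\frac{e^\varepsilon(2-e^\varepsilon)}4\,\Lambda. \tag{14}
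$$

### B. Revisiting the Motivating Example

Let $\zeta=d$ be uniform on an interval of length $d_0$. The models differ only in $b$, so they share one Kalman error $J^{\rm KF}$. By (5),

$$
V(\mu)=J^{\rm KF}+\alpha^2\operatorname{Var}_\mu(d).
$$

Under an admissible law, $d$ has density at most $e^\varepsilon/d_0$, and hence variance at least $d_0^2e^{-2\varepsilon}/12$.

Suppose that $e^\varepsilon\ge2$ is an integer. Split a fraction $1-\delta$ of the prior into $e^\varepsilon$ equal intervals, and the remaining fraction into arbitrarily short intervals. This approaches the lower bound, so

$$
J^\star(\varepsilon,\delta)=J^{\rm KF}+(1-\delta)\,e^{-2\varepsilon}\,\frac{\alpha^2d_0^2}{12}. \tag{15}
$$

By Section II-A, a private time-invariant linear estimator with i.i.d. Gaussian release noise has excess error at least $\alpha^2d_0^2/12$. This exceeds the optimal excess by the factor $e^{2\varepsilon}/(1-\delta)$.

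## VI. Conclusion

For compact, identifiable families of stable linear Gaussian systems with nondegenerate measurement noise, we have determined the long-run accuracy compatible with PML privacy of the model against an eavesdropper who records everything. The dynamic problem reduces to the private selection of one mean and one spectrum, and the estimator does not need to know the model.

The results concern infima of long-run averages. The start-up time $N_0$ may be long, and we have not optimized it. The case $\varepsilon=0$ is not covered for blind estimators. The secret is constant in time, so protecting the instantaneous state, as in [1], is a separate requirement.

## Appendix A. Proof of Theorem 3.2

We use two elementary facts here and below. First, considering the cases $\|z\|\le R$ and $\|z\|>R$ gives

$$
\|z-\operatorname{sat}_R(u)\|^2\le\|z-u\|^2+4\|z\|^2\mathbf 1\{\|z\|>R\}. \tag{16}
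$$

Second, let $t_j=(1-|j|/q)_+$ for an integer $q\ge1$. If $(F_j)$ is the autocovariance of a stationary process, or the autocorrelation of a finite vector sequence, then $\sum_jt_jF_je^{-\mathrm ij\omega}\succeq0$. Indeed, this function is a positive matrix measure convolved with the Fejér kernel.

Choose $R$, and then $q$, such that

$$
4\,\mathbb E_\theta\big[\|z_k\|^2\mathbf 1\{\|z_k\|>R\}\big]\le\eta,\qquad2R\sum_{j\ge0}(1-t_j)\|K_j\|_F\le\eta\qquad\text{for all }\theta. \tag{17}
$$

All limits below are as $T\to\infty$, uniformly over $\theta$ and over informed estimators. The proof has three parts: we (i) define the template, (ii) exhibit a feasible filter for it, and (iii) compare costs.

**(i)** Let $u_k=\operatorname{sat}_R(\hat z_k)$, $a=T^{-1}\sum_{k=1}^Tu_k$, and $\tilde u_k=u_k-a$. Define

$$
\hat S_j=\frac{t_j}T\sum_k\tilde u_k\tilde u_{k-j}^\top,\qquad\hat\Gamma_j=\frac{t_j}T\sum_k\tilde u_k\nu_{k-j}^\top,\qquad\hat N_j=\frac{t_j}T\sum_k\nu_k\nu_{k-j}^\top,
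$$

where both $k$ and $k-j$ lie in $\{1,\dots,T\}$.

The pair $(a,\hat S)$ depends only on the record and lies in a bounded subset of a finite-dimensional space, independent of $T$. We can therefore round it, in a Borel way, to an element $\hat\tau_T=(a',S')$ of a fixed finite set of templates such that

$$
\hat S+\eta I\preceq S'\preceq\hat S+3\eta I,\qquad\|\bar z_\theta-a'\|^2\le\|\bar z_\theta-a\|^2+\eta\quad\text{for all }\theta.
$$

**(ii)** By the second fact,

$$
\begin{bmatrix}\hat S&\hat\Gamma\\ \hat\Gamma^*&\hat N\end{bmatrix}\succeq0. \tag{18}
$$

Since $\nu$ is white, $\sup_\omega\|\hat N(\omega)-I\|\to0$ in probability.

For $j<0$, the terms $u_k\nu_{k-j}^\top$ are martingale differences with bounded second moments, because $u_k$ is determined by the seed and the measurements up to time $k$. Also, $\|a\|\le R$ and the sample mean of $\nu$ tends to zero in $L^2$. Hence $\hat\Gamma_j\to0$ in $L^2$ for $j<0$.

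Let $\hat\Gamma^+$ be the causal part of $\hat\Gamma$. By (18), $\hat\Gamma\hat\Gamma^*\preceq\|\hat N\|\hat S$, and $\hat S\preceq4R^2qI$. It follows that, with probability tending to one,

$$
\hat\Gamma^+(\hat\Gamma^+)^*\preceq\hat S+\eta I\preceq S'.
$$

On this event $\hat\Gamma^+$ is feasible in (5), so $e_\theta(\hat\tau_T)\le Z+(3s+1)\eta$, where

$$
Z=\sigma_\theta+\|\bar z_\theta-a\|^2+\operatorname{tr}\hat S_0-2\sum_{j\ge0}\operatorname{tr}(K_j\hat\Gamma_j^\top).
$$

Both $e_\theta(\hat\tau_T)$ and $Z$ are uniformly bounded in $L^2$. Therefore

$$
\mathbb E_\theta e_\theta(\hat\tau_T)\le\mathbb E_\theta Z+(3s+1)\eta+o(1). \tag{19}
$$

**(iii)** The Kalman residual at time $k$ is independent of $u_k$. Thus (4) gives

$$
\frac1T\sum_{k=1}^T\mathbb E_\theta\|z_k-u_k\|^2=\sigma_\theta+\mathbb E_\theta\big[\|\bar z_\theta-a\|^2+\operatorname{tr}\hat S_0\big]-2\sum_{j\ge0}b_j,
$$

where $b_j=T^{-1}\sum_{k=1}^T\mathbb E_\theta[u_k^\top K_j\nu_{k-j}]$ and $|b_j|\le R\|K_j\|_F$.

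For $0\le j<q$, we have $\mathbb E_\theta\operatorname{tr}(K_j\hat\Gamma_j^\top)=t_jb_j+o(1)$. The difference consists of $j$ boundary terms and the term containing $a$. By (17), the last display is therefore at least $\mathbb E_\theta Z-\eta-o(1)$. By (16) and (17), it is at most $J_T(\theta)+\eta$.

Together with (19), this gives

$$
J_T(\theta)\ge\mathbb E_\theta e_\theta(\hat\tau_T)-(3s+3)\eta-o(1).
$$

Rescaling $\eta$ completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

Choose $\gamma$ with $(3s+1)\gamma\le\eta/4$. Choose $R$ so that the last term of (16) has expectation at most $\eta/4$ for $z=z_k$ and every $\theta$. The integer $N_0$ is chosen last.

Constants in $O(\cdot)$ do not depend on $\theta$, $N$, or $N_0$. A quantity is *negligible* if it is $O(\exp(-N^c))$ for some fixed $c>0$. In particular, $\rho^g$ is negligible, and so is any polynomial multiple of a negligible quantity.

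We (i) choose the filters, (ii) analyze one epoch with idealized data, (iii) pass to the true data, (iv) prove (8), and (v) prove (9).

**(i) Filters and model estimate.** For a causal FIR filter $L$, let $\bar u$ and $\Phi$ be the mean and spectral density of $u_k=\sum_jL_jy_{k-j}$ under $\theta$. Put

$$
e_\theta^i(L)=\sigma_\theta+\|\bar z_\theta-a_i\|^2+\operatorname{tr}\tilde S_0^i-2\operatorname{tr}\operatorname{Cov}_\theta(z_k,u_k).
$$

Fix $i$ and $\theta$, and take $\Gamma$ within $\gamma/4$ of the supremum defining $e_\theta(\tau_i)$. Compose $\Gamma$ with the filter that produces $\nu$ from $y$. The composite is causal and summable, and its output has spectral density $\Gamma\Gamma^*\preceq S^i$. A sufficiently long truncation $L$ therefore satisfies

$$
\Phi\prec\tilde S^i-2\gamma I,\qquad e_\theta^i(L)<e_\theta(\tau_i)+(3s+1)\gamma. \tag{20}
$$

By continuity, (20) holds with the same $L$ in a neighborhood of $\theta$. Compactness and the Lebesgue number lemma give a finite list of filters, a number $r_0>0$, and a Borel rule $(i,\tilde\theta)\mapsto L$ such that (20) holds whenever $\|\theta-\tilde\theta\|\le r_0$.

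The map from $\theta$ to the mean and autocovariances of $y$ is continuous into a metrized countable product space. It is injective by Assumption 2.4, so its inverse is uniformly continuous on the compact image. Each empirical moment converges in probability, uniformly in $\theta$. A Borel minimum-distance estimate $\tilde\theta$ based on $y_1,\dots,y_{N_0-1}$ is thus uniformly consistent. As $N_0\to\infty$,

$$
\sup_\theta\mathbb P_\theta(\|\tilde\theta-\theta\|>r_0)\to0,\qquad\sup_{\theta,i}\Big|\frac{\mathbb E_\theta\kappa_i(\tilde\theta)}{\kappa_i(\theta)}-1\Big|\to0. \tag{21}
$$

**(ii) One epoch with idealized data.** Fix $i$ and $N$. Let $Q_N$ be the law of the releases of a blank epoch. It depends on neither $\theta$ nor $L$.

Let $Y$ collect the measurements in the training and release windows, each extended backward by the largest filter length. These two blocks are separated from each other, and from $y_1,\dots,y_{N-1}$, by $g-O(1)$ steps. Let $\varphi_\theta$ be the density under which the blocks are independent and each has its steady-state law under $\theta$.

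Provided that $\max_{1\le k<N}\|y_k\|\le N$, the epoch is a Markov kernel $\mathsf M_L$ from $Y$ to the releases. This kernel depends on neither $\theta$ nor the past. We claim that, for every $\theta$, every listed $L$, and every Borel $E$,

$$
|\mathsf M_L\varphi_\theta(E)-Q_N(E)|\le O(N^{-1/20})\,Q_N(E)+\text{negligible}. \tag{22}
$$

The claim does not require (20).

Let

$$
h=(\bar u-\hat u,\ \Phi_0-\hat\Phi_0,\dots,\Phi_{g-1}-\hat\Phi_{g-1})
$$

be the training error. The process $u$ has uniformly bounded mean and spectral density. Gaussian concentration for linear forms, and the Hanson–Wright inequality [21] for quadratic forms, give

$$
\mathbb P(\|h\|_\infty>N^{-1/8})=O\big(g\exp(-cN^{1/4})\big)
$$

for some $c>0$. This is negligible. Condition on training data with $\|h\|_\infty\le N^{-1/8}$. If the test fails, the releases have law exactly $Q_N$. Suppose that it passes.

For $\|\psi\|_\infty\le2N^{-1/32}$, consider the stationary Gaussian process with mean $a_i+\psi^a$ and spectral density $\tilde S^i+\Psi\succeq\gamma I$. Let $\mathcal G(\psi)$ be the law of the releases when this process takes the place of $u+\xi$.

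Given a dither $\psi$ that is not rejected, (7) shows that $u+\xi$ is Gaussian on the release window. Its mean, and its autocovariances at lags below $g$, are exactly those defining $\mathcal G(\psi+h)$. At the remaining lags they differ by $\Phi_j=O(\rho^{|j|})$. The two covariance matrices thus differ by a negligible amount in Frobenius norm, and one of them is at least $\gamma I$. By the formula for Gaussian relative entropy and Pinsker's inequality, the releases are within negligible total variation of $\mathcal G(\psi+h)$.

Let $\lambda$ be the density of the dither, and let $\mathcal B=\{\psi:\|\psi\|_\infty\le N^{-1/32}/2\}$. Both $\lambda$ and $\lambda(\cdot-h)$ give negligible mass to the complement of $\mathcal B$, and $\psi+h\in\mathcal B$ implies that $\psi$ is not rejected. Up to negligible total variation, the law of the releases and $Q_N$ are therefore, respectively,

$$
\int_{\mathcal B}\mathcal G(\psi)\lambda(\psi-h)\,d\psi\qquad\text{and}\qquad\int_{\mathcal B}\mathcal G(\psi)\lambda(\psi)\,d\psi.
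$$

The second measure is at most $Q_N$. Since $\psi$ has $O(g)$ free entries,

$$
\Big|\log\frac{\lambda(\psi-h)}{\lambda(\psi)}\Big|\le N^{1/16}\|h\|_1=O(N^{1/16+1/100-1/8})=O(N^{-1/20}).
$$

Averaging over the training data proves (22).

By the Hahn decomposition, (22) can be written as

$$
|\mathsf M_L\varphi_\theta-Q_N|\le O(N^{-1/20})\,Q_N+\varrho_{\theta,L}, \tag{23}
$$

where $\varrho_{\theta,L}$ is a positive measure of negligible mass.

**(iii) One epoch with the true data.** We now replace the remainders in (23) by a single measure that serves all models and all pasts. Take an $N^{-3}$-net $\Theta_N\subset\Theta$ whose size is polynomial in $N$.

Fix $\theta$ and a past with $\max_{1\le k<N}\|y_k\|\le N$. Let $\varphi$ be the conditional density of $Y$ given this past, and let $\theta^\circ\in\Theta_N$ be within $N^{-3}$ of $\theta$.

Both $\varphi$ and $\varphi_{\theta^\circ}$ are Gaussian, in dimension $O(N)$, with means of norm $O(\sqrt N)$. Their covariance eigenvalues, and those of the past, lie in a fixed compact subinterval of $(0,\infty)$. The lower bound comes from $DD^\top\succ0$, and the upper bound from stability.

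The cross-covariances across the gaps have operator norm $O(\rho^g)$, and the centered past has norm $O(N^{3/2})$. By the Gaussian conditioning formula, the means and covariances of $\varphi$ and $\varphi_\theta$ differ negligibly.

The mean and spectral density of $y$ are smooth functions of $\theta$ on the open set of stable models, and hence Lipschitz on $\Theta$. Thus $\varphi$ and $\varphi_{\theta^\circ}$ have means differing by $O(N^{-5/2})$ and covariances differing by $O(N^{-3})$ in operator norm. Their logarithms then differ by $O(1/N)$ on $\|Y\|\le N$. Consequently,

$$
|\varphi-\varphi_{\theta^\circ}|\le O(1/N)\,\varphi_{\theta^\circ}+\varphi^{\rm tail},\qquad\varphi^{\rm tail}(Y)=e^{c_1N-c_2\|Y\|^2}\mathbf 1\{\|Y\|>N\},
$$

with fixed constants $c_1,c_2>0$. The integral of $\varphi^{\rm tail}$ is negligible.

Apply $\mathsf M_L$ and use (23) at $\theta^\circ$. The conditional law $P$ of the releases of the epoch satisfies

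$$
|P-Q_N|\le\Delta_N:=O(N^{-1/20})\,Q_N+2\sum_{\theta^\circ\in\Theta_N}\sum_L\varrho_{\theta^\circ,L}+\sum_L\mathsf M_L\varphi^{\rm tail}. \tag{24}
$$

For every other past, the epoch is blank and $P=Q_N$. So (24) holds for all models and all histories with label $i$. The measure $\Delta_N$ has mass $O(N^{-1/20})$ and is carried by releases bounded by $R$.

**(iv) The infinite record.** Define, with products over $N=N_0,2N_0,\dots$,

$$
\bar Q=\bigotimes_NQ_N,\qquad\Delta=\bigotimes_N(Q_N+\Delta_N)-\bar Q.
$$

The masses of the $\Delta_N$ are summable. Hence $\Delta$ is a well-defined positive measure. Write its mass as $\beta^2$, where $\beta^2=O(N_0^{-1/20})$.

Let $\bar P$ be the law of all releases in Step 2, given $\theta$ and the label $i$. We show that $|\bar P-\bar Q|\le\Delta$.

Suppose that $|P'-Q'|\le\Delta'$ holds for the corresponding measures on the epochs before $N$. The conditional law $P$ of epoch $N$ given the earlier releases is a mixture of laws satisfying (24), so it also satisfies (24). Therefore

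$$
|P'\otimes P-Q'\otimes Q_N|\le\Delta'\otimes Q_N+(Q'+\Delta')\otimes\Delta_N=(Q'+\Delta')\otimes(Q_N+\Delta_N)-Q'\otimes Q_N.
$$

Each later factor $Q_N+\Delta_N$ has mass at least one. Induction thus gives $|\bar P(E)-\bar Q(E)|\le\Delta(E)$ on cylinder sets, and the monotone class theorem extends this to all Borel sets.

In Step 3, use the decoy law $\Delta/\beta^2$ with probability $\beta$. The law of the releases after Step 1 becomes $(1-\beta)\bar P+\Delta/\beta$. Compare it with the probability law $\check Q=(1-\beta)\bar Q+\Delta/\beta$, which depends on $i$ but not on $\theta$:

$$
\big|(1-\beta)\bar P+\Delta/\beta-\check Q\big|\le\Delta\le\beta\check Q.
$$

Let $Q^i$ be $\check Q$ preceded by the releases of Step 1 that announce $i$. These laws are mutually singular. The label has probability $\mathbb E_\theta\kappa_i(\tilde\theta)$, and $\beta\to0$ as $N_0\to\infty$. Hence (21) gives (8) for large $N_0$.

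**(v) The error.** Suppose that the decoy is not used. Let $\mathcal E_N$ be the event that

$$
\|\tilde\theta-\theta\|\le r_0,\qquad\max_{1\le k<N}\|y_k\|\le N,\qquad\|h\|_\infty\le N^{-1/8},\qquad\|\psi\|_\infty\le N^{-1/32}.
$$

The last three conditions fail with negligible probability. For $h$, take a union bound over the finite list of filters. On $\mathcal E_N$,

$$
\sup_\omega\|\hat\Phi-\Phi\|=O(gN^{-1/8}+\rho^g)\le\gamma,
$$

so by (20) the epoch is not blank.

Fix $k$ in the release window. Replace the state at the start of the second gap by an independent steady-state copy. This changes $(z_k,u_k)$ by $O(\rho^g)$ in $L^2$. Conditionally on $i$, $L$, the earlier measurements, and $\psi$, the modified pair has its steady-state law. By (7), its conditional mean-square error on $\mathcal E_N$, before clipping, is

$$
\sigma_\theta+\operatorname{tr}\Phi_0-2\operatorname{tr}\operatorname{Cov}_\theta(z_k,u_k)+\operatorname{tr}(\tilde S_0^i-\hat\Phi_0+\Psi_0)+\|\bar z_\theta-\bar u-a_i+\hat u-\psi^a\|^2.
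$$

This equals $e_\theta^i(L)+O(N^{-1/32})$. By (20) and (16), the contribution of $\mathcal E_N$ to the error at time $k$ is at most

$$
\sum_i\mathbb E_\theta[\kappa_i(\tilde\theta)]\,e_\theta(\tau_i)+\eta/2+O(N^{-1/32}).
$$

All releases after Step 1, including the decoy, are bounded by $R$, and $z_k$ has uniformly bounded fourth moments. By the Cauchy–Schwarz inequality, the complement of $\mathcal E_N$ and the decoy together contribute at most a constant times the square root of their probability. This is uniformly small for large $N_0$.

Finally, the fraction of times up to $T$ that lie outside release windows tends to zero. Using (21) and enlarging $N_0$ proves (9). ∎

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

Every blind estimator is informed. It suffices to prove (i) the lower bound for informed estimators and (ii) the upper bound for blind ones. Part (iii) proves the corollary.

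**(i)** Take an $(\varepsilon,\delta)$-PML private informed estimator. Fix $\eta>0$ and $T\ge T_0$ as in Theorem 3.2. The pair

$$
\big(\hat\tau_T,\ \mathbf 1\{\ell(\zeta\to\hat z)\le\varepsilon\}\big)
$$

is a function of the record with finitely many values. Conditioning on it gives a splitting $\pi=\sum_ip_i\mu_i$.

When the second coordinate equals one, $\mu_i$ is a mixture of admissible posteriors and is therefore admissible. These values have total probability at least $1-\delta$. Integrating (6) over $\pi$ yields

$$
\int J_T\,d\pi\ge\sum_ip_iV(\mu_i)-\eta\ge J^\star-\eta.
$$

Hence $J\ge J^\star$.

**(ii)** Take a splitting feasible in (11) and templates $\tau_i$ whose cost $\sum_ip_i\int e_\theta(\tau_i)\,d\mu_i$ is arbitrarily close to $J^\star$. Call $i$ *good* if $\mu_i$ is admissible.

If $\delta=0$, all labels are good. If $\delta>0$, mix in $\pi$ itself as an additional component with small weight. The good labels then have total weight strictly above $1-\delta$, and the cost changes arbitrarily little.

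Let $\kappa_i=p_i\,d\mu_i/d\pi$. For good $i$, $\mathbb E[\kappa_i(\theta)\mid\zeta]\le e^\varepsilon p_i$ almost surely. We replace $\kappa$ by a continuous positive kernel for which this holds with slack.

Fix $\eta\in(0,1)$, and let $\eta'>0$ be small. Continuous functions are dense in $L^1(\pi)$, and projection onto the simplex is continuous and nonexpansive. So there is a continuous label kernel $\tilde\kappa$ with $\sum_i\mathbb E|\tilde\kappa_i-\kappa_i|\le\eta'$. Put $\lambda=(e^\varepsilon-1)\min_ip_i>0$ and

$$
h(\zeta)=\sum_{i\text{ good}}\big(\mathbb E[\tilde\kappa_i\mid\zeta]-e^\varepsilon p_i\big)_+,\qquad t(\zeta)=\min\{1,\ \eta+h(\zeta)/\lambda\}.
$$

By Assumption 2.5, $h$ can be taken continuous. Also $\mathbb Eh\le\eta'$. The kernel

$$
\hat\kappa_i(\theta)=\big(1-t(f(\theta))\big)\tilde\kappa_i(\theta)+t(f(\theta))\,p_i
$$

is continuous and strictly positive. For good $i$,

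$$
\mathbb E[\hat\kappa_i\mid\zeta]\le e^\varepsilon p_i-t\lambda+(1-t)h\le e^\varepsilon p_i-\eta\lambda.
$$

Its weights $\hat p_i=\mathbb E\hat\kappa_i$ satisfy

$$
|\hat p_i-p_i|=\big|(1-\eta)\mathbb E[\tilde\kappa_i-p_i]-\mathbb E[(t-\eta)(\tilde\kappa_i-p_i)]\big|\le\eta'+\eta'/\lambda.
$$

For small $\eta'$, there is consequently $\varepsilon'<\varepsilon$ with $\mathbb E[\hat\kappa_i\mid\zeta]\le e^{\varepsilon'}\hat p_i$ for all good $i$. If $\delta>0$, the good labels still have total weight above $1-\delta$. Moreover, $\sum_i\mathbb E|\hat\kappa_i-\kappa_i|\le3\eta$, so the cost changes by $O(\eta)$.

Apply Theorem 4.1 to $\hat\kappa$ with a tolerance $\eta''\le\min\{\eta,(\varepsilon-\varepsilon')/2\}$. Let $\Omega_i$ be disjoint sets carrying the laws $Q^i$. For good $i$, Borel $E\subset\Omega_i$, and Borel $F$, the two sides of (8) give

$$
\mathbb P(\zeta\in F,\hat z\in E)\le e^{\eta''+\varepsilon'}\,\mathbb P(\zeta\in F)\,\hat p_iQ^i(E)\le e^\varepsilon\,\mathbb P(\zeta\in F)\,\mathbb P(\hat z\in E).
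$$

Letting $F$ range over a countable generating algebra shows that the posterior is admissible for almost every record in $\Omega_i$.

If $\delta=0$, the good sets $\Omega_i$ carry all the probability, by (8). If $\delta>0$, they carry at least $e^{-\eta''}\sum_{i\text{ good}}\hat p_i$, which is at least $1-\delta$ for small $\eta''$. The estimator is thus $(\varepsilon,\delta)$-PML private. By (9), its error can be made arbitrarily close to $J^\star$. This proves Theorem 4.2.

**(iii)** For an $\varepsilon$-differentially private informed estimator, the law of $\hat\tau_T$ given $\theta$ is a label kernel with ratios at most $e^\varepsilon$. Hence (6) gives the lower bound in Corollary 4.3.

Conversely, take such a kernel $\kappa$, with $M$ templates. Replace it by $\sum_j\phi_j(\theta)\kappa(\theta_j)$, where $(\phi_j)$ is a finite continuous partition of unity subordinate to small balls centered at points $\theta_j\in\Theta$. The ratios remain at most $e^\varepsilon$. By uniform continuity of $e_\theta(\tau_i)$, the worst-case cost increases arbitrarily little.

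Now mix with the uniform law on labels, with a small weight $\eta$. The resulting kernel is continuous and positive, and its ratios are at most $e^\varepsilon-(e^\varepsilon-1)\eta/M$. Theorem 4.1 with a sufficiently small tolerance gives the upper bound. ∎

## Appendix D. Proof of Proposition 4.4

The optimal mean in (10) is $a=\bar z$. Since $\mathbf A$ is stable, every feasible $X$ in (12) is positive semidefinite. The feasible set is thus compact, and it contains zero. Let $v^\star$ be the maximum in (12), and let $K^i$ be the sequence (4) of model $i$. It remains to prove

$$
\inf\Big\{\operatorname{tr}S_0-2\sum_ic_i\sum_{j\ge0}\operatorname{tr}\big(K_j^i(\Gamma_j^i)^\top\big)\Big\}=-v^\star, \tag{25}
$$

where $S$ ranges over template spectra and each $\Gamma^i$ is feasible in (5).

**(i) Lower bound.** Fix $S$ and the $\Gamma^i$. Under model $i$, let $u_k=\sum_j\Gamma^i_j\nu_{k-j}+\xi_k$, where $\xi$ is independent centered noise with spectral density $S-\Gamma^i(\Gamma^i)^*$. Let $\chi_k^i$ be the orthogonal projection of $\hat x_k$ onto the closed span of $(u_j)_{j\le k}$.

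The process $u$ has the same covariances for every $i$. We may therefore identify these Hilbert spaces and stack the $\chi_k^i$ into one stationary sequence $\chi_k$. Let $X$ be its covariance. Projection gives $X_{ii}\preceq\Pi_i$.

Since $\nu_k$ is orthogonal to $(u_j)_{j<k}$, (4) shows that $\chi_k-\mathbf A\chi_{k-1}$ is orthogonal to $(u_j)_{j<k}$. Hence $X\succeq\mathbf AX\mathbf A^\top$. The objective in (25) equals

$$
\mathbb E\|u_k\|^2-2\,\mathbb E[u_k^\top\mathbf H\chi_k]\ge-\operatorname{tr}(\mathbf HX\mathbf H^\top)\ge-v^\star.
$$

**(ii) Upper bound.** Let $X$ be optimal. Put $W=X-\mathbf AX\mathbf A^\top$, with $i$th block column $W_i$, and put $E_i=\Pi_i-A_iX_{ii}A_i^\top$. Since $W\succeq0$ and $E_i\succeq W_{ii}$,

$$
\begin{bmatrix}W&W_i\\W_i^\top&E_i\end{bmatrix}\succeq0.
$$

Hence $W_iE_i^\dagger E_i=W_i$ and $W-W_iE_i^\dagger W_i^\top\succeq0$. Under model $i$, run

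$$
\chi_k=\mathbf A\chi_{k-1}+W_iE_i^\dagger\big(\hat x_k-A_i\chi_{k-1}^i\big)+\xi_k,
$$

where $\xi$ is independent Gaussian white noise with covariance $W-W_iE_i^\dagger W_i^\top$. Initialize so that $\chi_0\sim\mathcal N(0,X)$ and $\hat x_0-\chi_0^i\sim\mathcal N(0,\Pi_i-X_{ii})$ are independent.

Suppose that $\hat x_{k-1}-\chi_{k-1}^i$ has covariance $\Pi_i-X_{ii}$ and is independent of $(\chi_j)_{j<k}$. By (4), $\hat x_k-A_i\chi^i_{k-1}$ has covariance $E_i$ and is independent of the same variables. The increment $\chi_k-\mathbf A\chi_{k-1}$ then has covariance $W$, and its cross-covariance with $\hat x_k-A_i\chi^i_{k-1}$ is $W_i$. It follows that $\hat x_k-\chi_k^i$ is uncorrelated with this increment and has covariance $E_i-W_{ii}=\Pi_i-X_{ii}$. All variables are jointly Gaussian, so the induction continues.

Thus $(\nu_k,\hat x_k,\chi_k)$ is stationary, and we extend it to $k\in\mathbb Z$. The law of $u_k=\mathbf H\chi_k$ does not depend on $i$. With the taper of Appendix A, define

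$$
S_j=t_j\operatorname{Cov}(u_k,u_{k-j}),\qquad\Gamma_j^i=t_j\operatorname{Cov}_{\theta_i}(u_k,\nu_{k-j}).
$$

Each $\Gamma^i$ is causal and FIR. Positivity of the tapered joint spectrum of $(u,\nu)$ gives $\Gamma^i(\Gamma^i)^*\preceq S$. As $q\to\infty$,

$$
\sum_ic_i\sum_{j\ge0}\operatorname{tr}\big(K_j^i(\Gamma_j^i)^\top\big)\to\sum_ic_i\,\mathbb E_{\theta_i}[u_k^\top H_i\hat x_k]=\sum_ic_i\,\mathbb E[u_k^\top H_i\chi_k^i]=v^\star.
$$

Since $\operatorname{tr}S_0=v^\star$, the objective in (25) tends to $-v^\star$. ∎

## References

[1] L. Liu, Y. Kawano, and M. Cao, "Design of privacy-preserving estimators under prior information exposure," arXiv:2610.16556, 2026.

[2] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, 2023.

[3] L. Liu, Y. Kawano, and M. Cao, "Privacy protection under the exposure of systems' prior information," arXiv:2511.10771, 2025.

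[4] G. Bassi, E. Nekouei, M. Skoglund, and K. H. Johansson, "Statistical parameter privacy," in *Privacy in Dynamical Systems*. Springer, 2020, pp. 65–82.

[5] I. Ziemann and H. Sandberg, "Parameter privacy versus control performance: Fisher information regularized control," in *Proc. American Control Conf.*, 2020.

[6] Z. Li, T. J. Oechtering, and D. Gündüz, "Privacy against a hypothesis testing adversary," *IEEE Trans. Inf. Forensics Security*, 2019.

[7] Z. Lin, S. Wang, V. Sekar, and G. Fanti, "Summary statistic privacy in data sharing," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[8] L. Liu, Y. Kawano, and M. Cao, "Privacy preservation for statistical input in dynamical systems," arXiv:2503.23903, 2025.

[9] E. Nekouei, H. Sandberg, M. Skoglund, and K. H. Johansson, "A model randomization approach to statistical parameter privacy," *IEEE Trans. Autom. Control*, vol. 68, no. 2, pp. 839–850, 2023.

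[10] R. J. Aumann and M. B. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[11] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, 2011.

[12] D. Freirich, T. Michaeli, and R. Meir, "Perceptual Kalman filters: Online state estimation under a perfect perceptual-quality constraint," arXiv:2306.02400, 2023.

[13] B. Acciaio, D. Kršek, and G. Pammer, "Multicausal transport: barycenters and dynamic matching," arXiv:2401.12748, 2024.

[14] M. Gunasingam, F. Mattesini, J. Wiesel, and T.-K. L. Wong, "Adapted Wasserstein barycenters of Gaussian processes," arXiv:2604.22453, 2026.

[15] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, 2017.

[16] M. O. Sayin, E. Akyol, and T. Başar, "Hierarchical multistage Gaussian signaling games in noncooperative communication and control systems," *Automatica*, 2019.

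[17] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conf.*, 2006, pp. 265–284.

[18] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," preprint, 2025.

[19] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[20] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.

[21] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
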